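# A short proof of strong convergence for the alternated inertial Halpern-type relaxed CQ algorithm with perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmad, Kumam, Cho and Sitthithakerngkiet introduced a perturbed Halpern-type relaxed CQ algorithm with alternated inertia for split feasibility problems in real Hilbert spaces. We give a short, self-contained proof of its strong convergence under their hypotheses. These require a solvable problem, subdifferentials that are bounded on bounded sets, vanishing and nonsummable anchoring weights, and inertial and error terms that are small relative to the weights. One penalty estimate replaces both the preliminary proof of boundedness and the usual subsequence lemma for real sequences. The hypothesis on one of the two errors is weakened. We also correct the limit: it is the solution nearest to the anchor, and hence the minimum-norm solution when the anchor is the origin, but not in general.

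**Keywords:** Split feasibility problem, relaxed CQ method, Halpern iteration, alternated inertia, strong convergence.

**2020 Mathematics Subject Classification:** 47J25, 65K15, 90C25.

## 1. Introduction

Let $\mathcal B:\mathcal H_1\to\mathcal H_2$ be a bounded linear operator between real Hilbert spaces, and let $\mathcal C\subseteq\mathcal H_1$ and $\mathcal Q\subseteq\mathcal H_2$ be closed and convex. The split feasibility problem of Censor and Elfving [8], a common model for inverse problems, asks for a point of

$$\Omega=\{x\in\mathcal C:\ \mathcal Bx\in\mathcal Q\}.\tag{1.1}$$

Byrne's CQ algorithm [7] approaches it by projecting onto $\mathcal C$ and $\mathcal Q$. For sublevel sets of convex functions,

$$\mathcal C=\{x:c(x)\le0\},\qquad \mathcal Q=\{v:q(v)\le0\},\tag{1.2}$$

Yang [22] projected instead onto

$$\mathcal C_n=\{x:c(x_n)\le\langle\phi_n,x_n-x\rangle\},\qquad \mathcal Q_n=\{v:q(\mathcal Bx_n)\le\langle\varphi_n,\mathcal Bx_n-v\rangle\},\tag{1.3}$$

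where $x_n$ is the current iterate, $\phi_n\in\partial c(x_n)$ and $\varphi_n\in\partial q(\mathcal Bx_n)$. López et al. [16] used step lengths that do not involve $\|\mathcal B\|$ and obtained strong convergence by Halpern's anchoring [11].

Alternated inertia, due to Mu and Peng [18], extrapolates at every second iteration. It was applied to (1.1) in [1, 9, 20], among others. Ahmad, Kumam, Cho and Sitthithakerngkiet [2] combined it with anchoring, an adaptive extragradient step and two perturbations. Their main result, [2, Theorem 3.1], asserts the strong convergence of this scheme, and their other two theorems are deduced from it.

The proof in [2], the only one known to us, follows the established pattern for Halpern-type methods. One first bounds the iterates. Since the distance to the expected limit need not decrease, one then uses a subsequence lemma, such as those of Maingé [17], Saejung and Yotkaew [19] or He and Yang [12]. Finally, one estimates an inner product along the subsequences that the lemma prescribes. The closest general results are those for Halpern extragradient methods [15] and for strongly quasi-nonexpansive sequences of maps [3, 13]. Boundedness followed by a subsequence lemma is also the route of the recent finite-dimensional proof in [4, Section 3.1]. Inertia is an additional obstacle in [2]. If $\delta_n$ is the anchoring weight, the hypotheses bound the inertial displacement only by $o(\sqrt{\delta_n})$, so it cannot simply be treated as an error of order $o(\delta_n)$.

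Our proof needs none of these three stages. Let $u$ be the anchor and $z=P_\Omega u$. Expanding the anchoring step exactly produces, with a negative sign, a quantity of the form

$$\text{(squared distance to the anchor)}+\frac{\text{residual}}{\delta_n}.$$

This is a penalty function for the problem of projecting $u$ onto $\Omega$. Along any subsequence on which it is bounded, the points are bounded and the residuals tend to zero. Its lower limit is therefore at least $\|u-z\|^2$, which gives

$$\|x_{n+1}-z\|^2\le(1-\delta_n)\|y_n-z\|^2+o(\delta_n)$$

along the whole sequence, where $y_n$ is the extrapolated point. Two consecutive instances of this inequality finish the proof.

The separate ingredients are familiar. Lemma 3.1 is a perturbed form of Korpelevich's extragradient estimate [14], and a version of it appears in [2]. Lemma 3.2 adapts the classical convergence argument for exterior penalty methods [10]. Moving an error of order $o(\delta_n)$ into the anchor is a known device (compare [6]). The last step combines the cancellation behind alternated inertia [18] with the usual proof of Xu's recursion lemma [21]. Our contribution is the use of the penalty argument to obtain the displayed inequality directly, with no prior bound on the iterates.

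The statement of [2, Theorem 3.1] needs one correction. It gives the limit as $P_\Omega0$ for every anchor $u\in\mathcal C$, and Section 4 shows that this is false. We prove convergence to $P_\Omega u$ for every $u\in\mathcal H_1$. In particular, the choice $u=0$ is always allowed and yields the minimum-norm solution.

## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For vectors $a,b$ of a real Hilbert space and every $\alpha\in\mathbb R$,

$$2\langle a,b\rangle=\|a\|^2+\|b\|^2-\|a-b\|^2,\tag{2.4}$$

$$\|(1-\alpha)a+\alpha b\|^2=(1-\alpha)\|a\|^2+\alpha\|b\|^2-\alpha(1-\alpha)\|a-b\|^2.\tag{2.5}$$

If $D$ is nonempty, closed and convex, then the metric projection $P_D$ and the map $I-P_D$ are nonexpansive, and

$$\langle a-P_Da,\ b-P_Da\rangle\le0\qquad\text{for all }b\in D.\tag{2.6}$$

Bounded sequences have weakly convergent subsequences, bounded linear operators preserve weak convergence, and the norm is weakly lower semicontinuous. These textbook facts (see [5]) are all that we use.

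## 3. Main results

### 3.1. The algorithm and its convergence

Let $\mathcal C,\mathcal Q,\mathcal C_n,\mathcal Q_n$ be given by (1.2) and (1.3). Put

$$F_n=\mathcal B^*(I-P_{\mathcal Q_n})\mathcal B,$$

which is the gradient denoted by $\nabla g_n$ in [2].

**Assumption 1.**

- (A1) $\Omega\ne\emptyset$.
- (A2) The functions $c:\mathcal H_1\to\mathbb R$ and $q:\mathcal H_2\to\mathbb R$ are convex, subdifferentiable and weakly lower semicontinuous.
- (A3) $\partial c$ and $\partial q$ are bounded on bounded sets.
- (A4) $\tau_1,\varepsilon,\rho>0$, $\rho\varepsilon<1$, $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum_n\delta_n=\infty$.

The set $\Omega$ is closed and convex. The subgradient inequality gives $\mathcal C\subseteq\mathcal C_n$ and $\mathcal Q\subseteq\mathcal Q_n$, so all the projections below exist.

**Algorithm 1** ([2]). Choose $u,x_0,x_1\in\mathcal H_1$. For $n\ge1$, put $t_n=\rho\tau_n$ and compute

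$$\begin{aligned}
y_n&=x_n+\lambda_n(x_n-x_{n-1}),\qquad\text{where }\lambda_n=0\text{ for even }n,\\
h_n&=P_{\mathcal C_n}(y_n-t_nF_ny_n+e_{1,n}),\\
m_n&=P_{\mathcal C_n}(y_n-t_nF_nh_n+e_{2,n}),\\
x_{n+1}&=\delta_nu+(1-\delta_n)m_n,\\
\tau_{n+1}&=\min\Big\{\tau_n,\ \frac{\varepsilon\|y_n-h_n\|}{\|F_ny_n-F_nh_n\|}\Big\}.
\end{aligned}$$

The quotient is read as $+\infty$ when its denominator vanishes.

**Assumption 2.** There is $\eta>0$ with $0\le\lambda_n\le\eta$ for all $n$, and

$$\lambda_n\|x_n-x_{n-1}\|^2=o(\delta_n),\qquad \|e_{1,n}\|^2=o(\delta_n),\qquad \|e_{2,n}\|=o(\delta_n).$$

Here and below, $o(\delta_n)$ denotes a real sequence whose quotient by $\delta_n$ tends to zero.

**Remark 3.1.** Every sequence covered by [2, Theorem 3.1] satisfies these assumptions. Assumption 1 is the same as there. The inertial rule of [2, Remark 3.2] makes $\lambda_n$ nonnegative and bounded, with $\lambda_n\|x_n-x_{n-1}\|^2\le\xi_n$ for a prescribed $\xi_n=o(\delta_n)$. Both errors $e_{i,n}=e_i(y_n)$ are required in [2] to have norm $o(\delta_n)$, which is more than we ask of $e_{1,n}$. We omit the stopping test of [2], since the theorem concerns infinite sequences.

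Assumptions 1 and 2 are in force in the two lemmas that follow. Fix $\theta\in(\rho\varepsilon,1)$ and set

$$z=P_\Omega u,\qquad p_n=P_{\mathcal C_n}(y_n-t_nF_nh_n),\qquad v_n=P_{\mathcal Q_n}\mathcal Bh_n,$$

$$r_n=(1-\theta)\|y_n-h_n\|^2+2t_n\|\mathcal Bh_n-v_n\|^2.$$

**Lemma 3.1.** *We have $\inf_n t_n>0$ and, for all large $n$,*

$$\|p_n-h_n\|^2\le\theta\|y_n-h_n\|^2+o(\delta_n),\tag{3.7}$$

$$\|p_n-z\|^2\le\|y_n-z\|^2-r_n+o(\delta_n).\tag{3.8}$$

*Proof.* Each $F_n$ is Lipschitz with constant $L=1+\|\mathcal B\|^2$. Hence the nonincreasing sequence $\{\tau_n\}$ is bounded below by $\min\{\tau_1,\varepsilon/L\}$. It follows that $\inf_n t_n>0$ and $\tau_n/\tau_{n+1}\to1$. Thus, for large $n$,

$$t_n\|F_ny_n-F_nh_n\|\le\rho\varepsilon\frac{\tau_n}{\tau_{n+1}}\|y_n-h_n\|\le\theta\|y_n-h_n\|.$$

Fix such an $n$, drop the index, and put $w=t(Fh-Fy)+e_1$. By convexity of the square,

$$\|w\|^2\le\big(\theta\|y-h\|+\|e_1\|\big)^2\le\theta\|y-h\|^2+\frac{\|e_1\|^2}{1-\theta}.\tag{3.9}$$

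The points $p$ and $h$ are the projections onto $\mathcal C_n$ of $y-tFh$ and $y-tFh+w$. So $\|p-h\|\le\|w\|$, which proves (3.7). Moreover, (2.6) gives

$$\langle y-tFh-p,\ z-p\rangle\le0,\qquad\langle y-tFh+w-h,\ p-h\rangle\le0.$$

Adding these inequalities and using (2.4), we obtain

$$\|p-z\|^2-\|y-z\|^2+\|y-h\|^2+2t\langle Fh,h-z\rangle\le2\langle w,h-p\rangle-\|h-p\|^2\le\|w\|^2.$$

Since $\mathcal Bz\in\mathcal Q_n$, (2.6) also gives

$$\langle Fh,h-z\rangle=\langle\mathcal Bh-v,\ \mathcal Bh-\mathcal Bz\rangle\ge\|\mathcal Bh-v\|^2.$$

The last two displays and (3.9) yield (3.8). $\square$

The next lemma is the penalty estimate.

**Lemma 3.2.** *Let $u_n\to u$ and $S_n=\|u_n-p_n\|^2+r_n/\delta_n$. Then $\liminf_n S_n\ge\|u-z\|^2$.*

*Proof.* We may assume that the lower limit is finite. All limits in this proof are taken along a subsequence on which $S_n$ tends to it. On this subsequence $\{p_n\}$ is bounded and $r_n\le\delta_nS_n\to0$. After a further extraction, $p_n\rightharpoonup\bar x$ for some $\bar x\in\mathcal H_1$.

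From $r_n\to0$ and Lemma 3.1 we get $y_n-h_n\to0$, $\mathcal Bh_n-v_n\to0$ and $p_n-h_n\to0$. Also $\|y_n-x_n\|^2\le\eta\lambda_n\|x_n-x_{n-1}\|^2\to0$. Hence $\{x_n\}$ is bounded on the subsequence, and

$$x_n\rightharpoonup\bar x,\qquad x_n-h_n\to0,\qquad\mathcal Bx_n-v_n\to0.$$

Since $h_n\in\mathcal C_n$ and $v_n\in\mathcal Q_n$, (A3) gives

$$c(x_n)\le\langle\phi_n,x_n-h_n\rangle\to0,\qquad q(\mathcal Bx_n)\le\langle\varphi_n,\mathcal Bx_n-v_n\rangle\to0.$$

By (A2), $c(\bar x)\le0$ and $q(\mathcal B\bar x)\le0$, that is, $\bar x\in\Omega$. As $u_n-p_n\rightharpoonup u-\bar x$, we conclude that

$$\lim S_n\ge\liminf\|u_n-p_n\|^2\ge\|u-\bar x\|^2\ge\|u-z\|^2.\qquad\square$$

**Theorem 3.1.** *Under Assumptions 1 and 2, the sequence $\{x_n\}$ generated by Algorithm 1 converges strongly to $P_\Omega u$. In particular, for $u=0$ it converges strongly to the minimum-norm solution $P_\Omega0$.*

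*Proof.* Write

$$x_{n+1}=(1-\delta_n)p_n+\delta_nu_n,\qquad u_n=u+\frac{1-\delta_n}{\delta_n}(m_n-p_n).$$

Since $\|m_n-p_n\|\le\|e_{2,n}\|=o(\delta_n)$, we have $u_n\to u$. By (2.5) and (3.8),

$$\|x_{n+1}-z\|^2\le(1-\delta_n)\|y_n-z\|^2+\delta_n\big[\|u_n-z\|^2-(1-\delta_n)S_n\big]+o(\delta_n).$$

By Lemma 3.2, the positive part of the bracket tends to zero. Therefore

$$\|x_{n+1}-z\|^2\le(1-\delta_n)\|y_n-z\|^2+o(\delta_n).\tag{3.10}$$

Identity (2.5) with $\alpha=-\lambda_n$, together with Assumption 2, gives

$$\|y_n-z\|^2=(1+\lambda_n)\|x_n-z\|^2-\lambda_n\|x_{n-1}-z\|^2+o(\delta_n).\tag{3.11}$$

Fix $\gamma>0$ and put $b_n=\|x_n-z\|^2-\gamma$. Substitute (3.11) into (3.10). The total error is eventually at most $\gamma\delta_n$, so for all large $n$,

$$b_{n+1}\le(1-\delta_n)\big((1+\lambda_n)b_n-\lambda_nb_{n-1}\big).$$

Let $n$ be large and even, so that $\lambda_n=0$. Applying this inequality at $n$ and then at $n+1$, we find

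$$b_{n+1}\le(1-\delta_n)b_n,\qquad b_{n+2}\le(1-\delta_{n+1})\big(1-(1+\lambda_{n+1})\delta_n\big)b_n.$$

Once $(1+\eta)\delta_n\le1$, both coefficients of $b_n$ are nonnegative. The positive parts $b_n^+=\max\{b_n,0\}$ then satisfy

$$b_{n+1}^+\le b_n^+,\qquad b_{n+2}^+\le\exp(-\delta_n-\delta_{n+1})\,b_n^+.$$

Since $\sum_n\delta_n=\infty$, the second inequality gives $b_n^+\to0$ along the even indices, and the first extends this to the odd ones. Thus $\limsup_n\|x_n-z\|^2\le\gamma$. As $\gamma>0$ was arbitrary, $x_n\to z$. $\square$

**Remark 3.2.** The proof needs no relation between consecutive weights. In [2], the lemma of [12] is applied with the weights $\delta_{2n}$. This requires $\sum_n\delta_{2n}=\infty$, which (A4) does not guarantee.

### 3.2. The multi-step variants

Theorems 3.2 and 3.3 of [2] follow, with the same correction of the limit, by the substitutions used there. Let $y_0\in\mathcal H_1$ and $K_n\subseteq\{0,\dots,n-1\}$. Call a sequence of the form $\sum_{k\in K_n}\beta_{n,k}(y_{n-k}-y_{n-k-1})$ an *admissible multi-step term* if

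$$\sum_{k\in K_n}|\beta_{n,k}|\,\|y_{n-k}-y_{n-k-1}\|=o(\delta_n).$$

The coefficient rules in [2, Assumption 3] ensure this condition.

**Corollary 3.1.** *Let Assumption 1 and the conditions on $\lambda_n$ in Assumption 2 hold, and let $e_{2,n}$ be an admissible multi-step term. Then $x_n\to P_\Omega u$ in each of the following cases.*

1. *([2, Algorithm 2]) $e_{1,n}$ is an admissible multi-step term.*
2. *([2, Algorithm 3]) $h_n=P_{\mathcal C_n}(y_n+\vartheta d_{n+1})$, where $d_1\in\mathcal H_1$,*
$$d_{n+1}=-\frac{t_n}{\vartheta}F_ny_n+\frac{\omega_nd_n}{\max\{\|d_n\|,\sigma\}}-\varsigma_ns_n,$$
*$\vartheta\ne0$, $\sigma>0$, the sequence $\{s_n\}$ is bounded, and $\omega_n,\varsigma_n\ge0$ are $o(\delta_n)$.*

*Proof.* An admissible multi-step term has norm $o(\delta_n)$. In the second case, $h_n$ has the form required by Algorithm 1 with $\|e_{1,n}\|\le|\vartheta|(\omega_n+\varsigma_n\|s_n\|)=o(\delta_n)$. So Theorem 3.1 applies in both cases. $\square$

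## 4. An example

We show that $P_\Omega u$ cannot be replaced by $P_\Omega0$, even when $u\in\mathcal C$. Take $\mathcal H_1=\mathcal H_2=\mathbb R$, $\mathcal B=I$, $c(x)=x-2$ and $q(x)=x-1$. Then

$$\mathcal C_n=\mathcal C=(-\infty,2],\qquad\mathcal Q_n=\mathcal Q=\Omega=(-\infty,1],\qquad F_nx=\max\{x-1,0\}.$$

Choose $u=x_0=x_1=2$, $\rho=1$, $\tau_1=\varepsilon=\frac12$, $\delta_n=1/(n+1)$ and zero errors. Take $\xi_n=0$ in the inertial rule of [2], so that $y_n=x_n$. All the hypotheses of [2, Theorem 3.1] hold.

If $x_n\in(1,2]$ and $\tau_n=\frac12$, then

$$h_n=1+\tfrac12(x_n-1),\qquad m_n=1+\tfrac34(x_n-1),\qquad\tau_{n+1}=\tfrac12,$$

and so $x_{n+1}\in(1,2]$. By induction, every iterate lies in $(1,2]$, and the stopping test $h_n=y_n$ of [2] is never met. Hence $\{x_n\}$ does not converge to $P_\Omega0=0$. By Theorem 3.1, its limit is $P_\Omega u=1$.

## 5. Conclusion

Under the hypotheses of [2], its three algorithms converge strongly to the solution nearest to the anchor. The proof consists of an extragradient inequality, one weak compactness argument and a two-step scalar contraction. Boundedness of the iterates comes out as a consequence of convergence. No auxiliary lemma on real sequences is invoked, and the parity of the index matters only in the final scalar step.
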